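\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\def\Tmax{T_{\textsl{max}}}
\def\St{\textsl{Start}}
\def\En{\textsl{End}}
\def\down{\textsf{down}}
\def\up{\textsf{up}}
\begin{document}

\title{A linear memory, near-linear time algorithm for Baum-Welch training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

\paragraph*{Background:}
Consider a hidden Markov model with $M$ states, each connected to at most
$\Tmax$ states, and with $T$ transition and $E$ emission parameters. For a
sequence of length $L$, Mikl\'os and Meyer carry out a Baum-Welch iteration in
$O(M)$ memory and $O(LM\Tmax(T+E))$ time. Checkpointing avoids the factor
$T+E$, but when confined to $O(M)$ memory it loses a fixed power of $L$
instead. Running the forward recursion in reverse avoids both factors, but
applies only to models whose steps are invertible.

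\paragraph*{Methods and results:}
We give an exact, deterministic algorithm which needs no invertibility and
performs one iteration in $O(M)$ working memory and $O(LM\Tmax\log^2L)$ time.
It adds the checkpoints on top of each other in two vectors and cancels the
resulting interference by polynomial interpolation. With $O(cM)$ memory, where
$2\le c\le\log_2L+1$, the time is $O(LM\Tmax\log^2(L)/c)$. A rescaled version
attains absolute error $\varepsilon$ with only $O(\log(LM/\varepsilon))$
additional bits of precision. Among schemes that combine forward vectors
linearly and run in near-linear time, the number of passes along the sequence
is optimal up to a factor $O(\log\log L)$. For models that read $n\ge2$
sequences at once, a second algorithm takes $O(L^{n-1}M)$ memory and
$O(L^nM\Tmax\log\log L)$ time.

\paragraph*{Conclusions:}
The slow-down incurred by training in linear memory need not grow with the
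number of parameters. The factor $T+E$ can be replaced by $\log^2L$ for
ordinary hidden Markov models and by $\log\log L$ for pair hidden Markov
models.

\end{abstract}

\section*{Background}

The parameters of a hidden Markov model (HMM) are commonly fitted with the
Baum-Welch algorithm \cite{baum,durbin}. Each iteration determines how often
every transition and every emission is expected to be used, given the training
sequences. These expected counts combine forward probabilities, which are
generated from left to right, with backward probabilities, which are generated
from right to left. Storing one of the two tables takes $LM$ numbers for a
sequence of length $L$ and a model with $M$ states.

Three ways of avoiding this table are known:

(1) One can store a few columns, called checkpoints, and recompute the others
\cite{ghs,th,wh,bmr,griewank,revolve}. With $O(\log L)$ columns, the time grows
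by a factor $O(\log L)$. With a fixed number $c$ of columns, it grows by a
factor of order $L^{1/c}$.

(2) One can obtain each count from a forward recursion of its own. This is the
algorithm of Mikl\'os and Meyer \cite{mm}; see \cite{cw} for an implementation
and \cite{elliott,jensen} for related recursions in filtering theory. The
memory is $O(M)$, but the time grows by a factor equal to the number of
parameters. Later algorithms of this kind \cite{lm} address Viterbi training
and stochastic EM training, which use different updates.

(3) One can recover each forward column from its successor by inverting the
recursion, as Khreich et al.\ do \cite{khreich}. This requires invertible
steps. A single zero emission probability, or two states with the same outgoing
probabilities, already makes a step singular. Repeated inversion can also
amplify rounding errors exponentially in $L$.

To our knowledge, no earlier algorithm for general HMMs combines $O(M)$ memory
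with a slow-down that is only polylogarithmic. We give such an algorithm
(Theorem~1), bound its rounding errors (Theorem~2) and show that its use of
several passes is necessary in a natural class of algorithms (Theorem~3). We
then treat pair-HMMs and $n$-HMMs (Theorem~4).

Several ingredients have precedents. Adding a multiple of an older vector to
make an update reversible is the device behind momentum-based reversible
learning \cite{maclaurin,sander}, where the modified recursion is itself the
object of interest. Computing in registers that are already occupied, and
cancelling their old contents afterwards, goes back to Ben-Or and Cleve
\cite{boc} and underlies catalytic computation \cite{buhrman}, including recent
algorithms for sums over paths \cite{cp,chmel}. Cook and Mertz \cite{cm} cancel
the old contents by interpolation, and Bini \cite{bini} used interpolation to
make approximate bilinear algorithms exact. Our contribution is to make the
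\emph{tree of checkpoints} reversible, using one parameter for all of its
levels, and to interpolate only once. The number of repetitions is then
proportional to the depth of the tree, whereas cancelling separately at each
level would make it exponential in the depth.

\section*{Methods and results}

\subsection*{Baum-Welch training}

Write $T_{i,j}$ for the probability of the transition $i\to j$ and $E_j(y)$ for
the probability that state $j$ emits the letter $y$. Every state is connected
to at most $\Tmax$ states. As in \cite{mm}, paths lead from a state $\St$ to a
state $\En$, and every state in between reads one letter. To avoid a special
last step, we append to the sequence a marker which is read by $\En$ with
probability one and by no other state. The resulting sequence is
$X=(x_1,\dots,x_L)$. We assume that $L\ge2$ and that its probability $P(X)$ is
positive.

Define the non-negative $M\times M$ matrices
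\[
A_k(i,j)=T_{i,j}E_j(x_k),\qquad 1\le k\le L.
\]
Let $f_0$ be the unit row vector of $\St$ and $b_L$ the unit column vector of
$\En$. The forward and backward vectors are given by
\[
f_k=f_{k-1}A_k,\qquad b_{k-1}=A_kb_k,
\]
and $P(X)=f_kb_k$ for every $k$. We call the multiplication of a row or column
vector by some $A_k$ a \emph{forward} or \emph{backward step}, respectively. A
step takes $O(M\Tmax)$ time and $O(M)$ memory.

The posterior probability of moving from $i$ to $j$ after position $k$ is
\begin{equation}
\xi_k(i,j)=f_k(i)\,A_{k+1}(i,j)\,b_{k+1}(j)/P(X), \label{eq:xi}
\end{equation}
and the expected transition and emission counts are
\begin{equation}
N_{i,j}=\sum_{k=0}^{L-1}\xi_k(i,j),\qquad
N_j(y)=\sum_{k:\,x_{k+1}=y}\ \sum_i\xi_k(i,j). \label{eq:counts}
\end{equation}
In the notation of \cite{mm}, these are $t_{i,j}(X)/P(X)$ and $e_j(y,X)/P(X)$.
The new parameters are found by summing the counts over the training sequences
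and normalising them for each state. It is therefore enough to consider one
sequence. We write $T$ and $E$ for the numbers of transition and emission
counts that are wanted.

Time means the total number of operations, and memory means the number of
stored numbers. As in the comparison made in \cite{mm}, memory excludes the
read-only sequence and parameters, and the $T+E$ counters that receive the
result. Our algorithms only ever add to these counters. A bound that includes
the counters is given after Theorem~1.

\subsubsection*{Baum-Welch training using the checkpointing algorithm}

To evaluate Equation~\ref{eq:counts} during a backward sweep, we need the
vectors $f_{L-1},\dots,f_0$ in this order. We describe binary checkpointing in
terms of the tree used for binary indexing \cite{fenwick}.

For $k\ge1$, let $\ell(k)$ be the largest power of two that divides $k$, and
call
\[
\pi(k)=k-\ell(k)
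\]
the parent of $k$. This makes $\{0,\dots,L-1\}$ a tree with root $0$. The depth
$d(k)$ of $k$ is the number of ones in its binary expansion. As
$2^{d(k)}-1\le k\le L-1$, no depth exceeds
\[
h=\lfloor\log_2L\rfloor .
\]
With $B_k=A_{\pi(k)+1}\cdots A_k$, we have
\begin{equation}
f_k=f_{\pi(k)}B_k. \label{eq:tree}
\end{equation}
The matrix $B_k$ is never formed. It is applied to a vector by $\ell(k)$
forward steps.

When the checkpointing algorithm is at position $k$, it keeps the forward
vectors of $k$ and of all its ancestors, up to $h+1$ vectors in all. It keeps
them because $B_k$ may be singular, in which case Equation~\ref{eq:tree} does
not determine $f_{\pi(k)}$ from $f_k$.

\subsubsection*{Baum-Welch training using the new algorithm}

Fix an integer $c$ with $2\le c\le h+1$; the main case is $c=2$. For a number
$s$, we replace Equation~\ref{eq:tree} by
\begin{equation}
u_0(s)=f_0,\qquad u_k(s)=u_{\pi(k)}(s)\,B_k+s\,u_{\pi^c(k)}(s). \label{eq:u}
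\end{equation}
Here $\pi^j(k)$ is the $j$th ancestor of $k$, and $u_{\pi^j(k)}$ stands for the
zero vector if $j>d(k)$. The algorithm rests on two observations:

\begin{itemize}
\item For $s\ne0$, Equation~\ref{eq:u} can be solved for its last term whatever
  $B_k$ is. Hence $c$ vectors suffice to move both down and up the tree.
\item The vector $u_k(s)$ is a polynomial in $s$ of degree at most $h/c$, and
  its value at $s=0$ is $f_k$. Hence a few non-zero values of $s$ determine the
  true counts.
\end{itemize}

We use $c$ vector registers $R_0,\dots,R_{c-1}$, with indices taken modulo $c$,
and two operations for each $k\ge1$:
\begin{align*}
\down(k):&\quad R_{d(k)}\leftarrow s\,R_{d(k)}+R_{d(k)-1}B_k,\\
\up(k):&\quad R_{d(k)}\leftarrow \bigl(R_{d(k)}-R_{d(k)-1}B_k\bigr)/s .
\end{align*}
As $c\ge2$, the two registers involved are different. For $s\neq0$, the
operations $\down(k)$ and $\up(k)$ are therefore mutually inverse linear maps
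on arbitrary register contents. Finally, set
\begin{equation}
Q=\lfloor h/c\rfloor+1,\qquad s_q=1+\frac qQ,\qquad
\lambda_q=\prod_{\substack{0\le r<Q\\ r\ne q}}\frac{Q+r}{r-q}
\qquad(0\le q<Q). \label{eq:nodes}
\end{equation}

\textbf{Theorem 1:} For every HMM and every integer $c$ with $2\le c\le h+1$,
the algorithm below finds all counts of Equation~\ref{eq:counts} exactly, using
$O(cM)$ memory and $O(LM\Tmax\log^2(L)/c)$ time. In particular, $c=2$ gives
$O(M)$ memory and $O(LM\Tmax\log^2L)$ time.

Compute $P(X)$ by one forward sweep and set all counters to zero. Then, for
$q=0,\dots,Q-1$, make the following \emph{pass} with $s=s_q$.

Initialisation: set $R_0=f_0$, all other registers to zero, and $b=b_L$. Follow
the tree from $0$ to $L-1$, applying $\down(k)$ at each position $k$ that is
entered.

Recursion: for $k=L-1,\dots,0$,
\begin{itemize}
\item[(a)] for every transition $i\to j$, add
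  \[
  \lambda_q\,R_{d(k)}(i)\,A_{k+1}(i,j)\,b(j)/P(X)
  \]
  to the counters for $N_{i,j}$ and $N_j(x_{k+1})$;
\item[(b)] set $b\leftarrow A_{k+1}b$;
\item[(c)] if $k\ge1$, apply $\up(k)$. If $k$ is moreover even, continue with
  \[
  \down(k-\ell(k)/2),\quad\down(k-\ell(k)/4),\quad\dots,\quad\down(k-1).
  \]
\end{itemize}

Termination: return the counters after the last pass.

\textbf{Proof:}

(1) We first determine the contents of the registers. Say that they
\emph{represent} $k$ if
\[
R_{d(k)-j}=u_{\pi^j(k)}(s)\qquad\text{for } j=0,\dots,c-1 .
\]
At the start of a pass they represent $0$. Suppose that they represent
$\pi(k)$. Taking $j=0$ and $j=c-1$ in the definition gives
\[
R_{d(k)-1}=u_{\pi(k)}(s),\qquad R_{d(k)}=R_{d(k)-c}=u_{\pi^c(k)}(s).
\]
By Equation~\ref{eq:u}, $\down(k)$ puts $u_k(s)$ into $R_{d(k)}$. It leaves the
other registers unchanged, so they now represent $k$. Its inverse $\up(k)$
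consequently turns the representation of $k$ into that of $\pi(k)$.

We claim that the registers represent $k$, and that $b=b_{k+1}$, whenever step
(a) is reached for $k$. The initialisation ensures this for $k=L-1$. In the
induction step $k\to k-1$, step (b) produces $b_k$, and $\up(k)$ leads to the
representation of $\pi(k)$. There are two cases:

(i) $k$ is odd. Then $\pi(k)=k-1$, as required.

(ii) $k$ is even. For every power $2^a<\ell(k)$ we have $\ell(k-2^a)=2^a$, so
the parent of $k-2^a$ is $k-2^{a+1}$. The remaining operations of step (c)
therefore follow the tree from $\pi(k)=k-\ell(k)$ down to $k-1$.

(2) Setting $s=0$ turns Equation~\ref{eq:u} into Equation~\ref{eq:tree}, so
$u_k(0)=f_k$. By induction on the depth, the entries of $u_k(s)$ are
polynomials of degree at most $\lfloor d(k)/c\rfloor$. Indeed, the first term
in Equation~\ref{eq:u} has degree at most $\lfloor(d(k)-1)/c\rfloor$. The
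second vanishes if $d(k)<c$, and otherwise has degree at most
$1+\lfloor(d(k)-c)/c\rfloor=\lfloor d(k)/c\rfloor$.

All degrees are thus smaller than $Q$. Since
$\lambda_q=\prod_{r\ne q}(0-s_r)/(s_q-s_r)$, Lagrange's formula gives
\begin{equation}
\sum_{q=0}^{Q-1}\lambda_q\,u_k(s_q)=u_k(0)=f_k. \label{eq:lagrange}
\end{equation}
By part (1), the terms added in step (a) for given $k$, $i$ and $j$ therefore
sum, over all passes, to $\xi_k(i,j)$. The final counters are those of
Equation~\ref{eq:counts}.

(3) Besides the $c$ registers, we store $b$, two scratch vectors and a constant
number of scalars and indices. No stack is needed: the next position follows
from the current one, $\ell(k)$ is found in $O(1+\log\ell(k))$ operations, and
the depth changes by one with each move. Each $\lambda_q$ is computed at the
start of its pass in $O(Q)$ operations. The memory is therefore $O(cM)$.

A pass applies $\up(k)$ exactly once for each $k\in\{1,\dots,L-1\}$. It starts
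and ends at the root, so it also applies each $\down(k)$ exactly once. At most
$L/2^{a+1}+1/2$ of these positions have $\ell(k)=2^a$. The number of forward
steps in a pass is thus
\begin{equation}
2\sum_{k=1}^{L-1}\ell(k)\le\sum_{a=0}^{h}(L+2^a)\le(h+3)L. \label{eq:steps}
\end{equation}
Steps (a) and (b) take $O(LM\Tmax)$ time per pass. As there are
$Q\le(2h+1)/c$ passes, the time bound follows. $\Box$

\medskip

One iteration can therefore be performed with

\begin{itemize}
\item $O(M)$ memory and $O(LM\Tmax\log^2L)$ time, by taking $c=2$;
\item $O(M\log L)$ memory and $O(LM\Tmax\log L)$ time, by taking $c=h+1$, which
  recovers the bounds of checkpointing;
\item $O(M)$ memory \emph{including the counters} and
  $O(LM\Tmax\lceil(T+E)/M\rceil\log^2L)$ time, by finding $M$ counts per run
  and writing each of them out once. For $T+E\ge M$, this is the time bound of
  \cite{mm} divided by $M/\log^2L$.
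\end{itemize}

\subsubsection*{Baum-Welch training using finite precision}

A saving in the number of stored values would be worthless if each value needed
many more digits. This is a real concern, since Equation~\ref{eq:u} adds
vectors from different positions, whose entries can differ by factors
exponential in $L$. We remove the difficulty by passing from forward to
posterior probabilities.

Let $D_k$ be the diagonal matrix with diagonal $b_k$, and let $D_k^+$ be
obtained from it by inverting its non-zero entries. Set
\[
\widetilde B_k=D_{\pi(k)}^+B_kD_k,\qquad W_k=D_k^+A_{k+1}D_{k+1}.
\]
The \emph{rescaled algorithm} uses $\widetilde B_k$ in place of $B_k$ in
$\down(k)$ and $\up(k)$, and adds $\lambda_qR_{d(k)}(i)W_k(i,j)$ in step (a).
The backward vectors needed for this are recomputed from a copy of $b$.

We use binary floating-point numbers with a mantissa of $\mu$ bits, so that
each arithmetic operation has relative error at most $\eta=2^{-\mu}$. After
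each $\down$ or $\up$, register entries of absolute value below $\eta$ are set
to zero. The model parameters are given as floating-point numbers of $\beta$
bits and are regarded as exact.

\textbf{Theorem 2:} The rescaled algorithm has the memory and time bounds of
Theorem~1 and is exact in exact arithmetic. For every HMM and every
$0<\varepsilon<1$, floating-point numbers of $O(\beta+\log(LM/\varepsilon))$
bits, exponent included, suffice to make the absolute errors of all counts sum
to at most $\varepsilon$.

\textbf{Proof:}

(1) Row $i$ of the non-negative matrix $B_kD_k$ sums to $b_{\pi(k)}(i)$, so it
vanishes if $b_{\pi(k)}(i)=0$. Hence $D_{\pi(k)}\widetilde B_k=B_kD_k$, and
$\widetilde B_k$ is non-negative with row sums $0$ or $1$. In the same way,
$D_kW_k=A_{k+1}D_{k+1}$, and $W_k$ is non-negative with row sums $0$ or $1$.
The vectors $g_k=f_kD_k/P(X)$ therefore satisfy
\[
g_0=f_0,\qquad g_k=g_{\pi(k)}\widetilde B_k,\qquad g_k(i)W_k(i,j)=\xi_k(i,j).
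\]
Parts (1) and (2) of the previous proof use no property of $B_k$ other than
Equation~\ref{eq:tree}. They apply with $g_k$ and $\widetilde B_k$ in place of
$f_k$ and $B_k$, which proves exactness.

(2) Whenever $\down(k)$ or $\up(k)$ is applied, $b$ equals $b_m$ for some $m$
with $k\le m\le k+\ell(k)$. For $\up(k)$ we have $m=k$. For $\down(k)$ within
step (c) we have $m=k+\ell(k)$. During the initialisation $m=L$, and
$L-1<k+\ell(k)$ because $k$ arises from $L-1$ by clearing binary digits of value
less than $\ell(k)$.

Thus $b_k$ and $b_{\pi(k)}$ are obtained in at most $2\ell(k)$ backward steps.
Step (a) needs one further backward step. The time grows by a constant factor
and the memory by $O(M)$.

(3) We next bound the error of one operation. From now on, let
$\eta\le\varepsilon/(CL^{12}M)$ for a sufficiently large absolute constant $C$.
All implied constants below are independent of $C$.

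In a forward or backward step, each term undergoes at most $M+1$ roundings. The
backward recursion has only non-negative terms. Each computed backward value is
therefore the true value times a factor between $(1-\eta)^{L(M+1)}$ and
$(1+\eta)^{L(M+1)}$. In particular, zeros are recognised correctly, and the
entries of $W_k$ have relative error $O(LM\eta)$.

Let $v$ be a vector with entries of either sign, and expand $v\widetilde B_k$
as a sum over state paths. The computed vector is the same sum with every term
multiplied by a factor $1+O(LM\eta)$. By the row sums in part (1), the absolute
values of all terms add up to at most $\|v\|_1$. The error is thus
$O(LM\eta)\|v\|_1$ in the $1$-norm.

For register contents $Z=(R_0,\dots,R_{c-1})$, let $\|Z\|=\max_j\|R_j\|_1$.
Recall that $1\le s<2$. A computed $\down$ or $\up$ then differs from the exact
operation, applied to the same contents $Z$, by at most
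\begin{equation}
\kappa\,(\|Z\|+1),\qquad\text{where }\kappa=O(LM\eta). \label{eq:local}
\end{equation}
This includes the rounding of $s$ and the entries that are set to zero.

(4) These errors are amplified only polynomially. In the above norm, an exact
$\down$ has operator norm at most $s+1\le3$, and an exact $\up$ at most
$2/s\le2$. Any run of consecutive operations in a pass follows a walk in the
tree. Cancelling adjacent inverse operations reduces this walk to the simple
path between its ends, which has at most $h$ upward and $h$ downward moves.
\emph{Every} such run, however long, thus has operator norm at most
$6^h\le L^3$. In particular, the exact registers always have norm at most
$L^3$.

The error in the registers is the sum of the errors made so far, each
transformed by the exact operations that follow it. A pass has fewer than $2L$
operations. If the register error was at most $1$ at all earlier times,
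Equation~\ref{eq:local} bounds the current one by
\[
2L\cdot L^3\cdot\kappa(L^3+2)=O(L^8M\eta).
\]
This is again at most $1$ by the choice of $\eta$. By induction, the bound holds
throughout the pass.

(5) From Equation~\ref{eq:nodes}, $Q\le h/2+1$ and $e^2<8$, we get
\[
\sum_q|\lambda_q|\le\sum_q\frac{(2Q)^{Q-1}}{q!\,(Q-1-q)!}
=\frac{(4Q)^{Q-1}}{(Q-1)!}\le e^{4Q}=O(L^3).
\]
Each $\lambda_q$ is computed with relative error $O(Q\eta)$, and $Q\le L$. For
fixed $q$ and $k$, the row sums of $W_k$ and part (4) show that the terms of
step (a) have total absolute value $O(|\lambda_q|L^3)$ and total error
$O(|\lambda_q|L^8M\eta)$. Summed over $q$ and $k$, these bounds become $O(L^7)$
and $O(L^{12}M\eta)$.

Each term goes to two counters, and each counter receives at most $QLM\le L^2M$
terms. Rounding in the counters thus adds $O(L^9M\eta)$. The total error is
$O(L^{12}M\eta)$, which is at most $\varepsilon$ if $C$ is large enough. A
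mantissa of $\mu=\beta+O(\log(LM/\varepsilon))$ bits is therefore sufficient.

(6) It remains to exclude overflow and underflow. Multiplication by a non-zero
parameter changes a binary exponent by $O(2^\beta)$. The exponent of a non-zero
sum is within $\mu+1$ of that of one of its operands. The exponents of the
non-zero backward values are hence bounded by a polynomial in $L$, $M$, $\mu$
and $2^\beta$. Each $\down$ or $\up$ starts from entries that are zero or have
absolute value between $\eta$ and $L^3+1$, and consists of at most $L$ forward
steps and a constant number of scalings and vector additions. Its exponents,
and those arising in step (a), obey a bound of the same form. They fit into
$O(\beta+\log(LM\mu))$ bits. $\Box$

\medskip

For $\beta=O(\log(LM/\varepsilon))$ and $c=2$, the working memory is
$O(M\log(LM/\varepsilon))$ \emph{bits}. No assumption on mixing, on condition
numbers or on the positivity of the parameters is involved.

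\subsubsection*{A lower bound on the number of passes}

The new algorithm never has to hold $f_k$ itself. It supplies $f_k$ in $Q$
additive shares, one per pass. We now show that this feature is essential.

A \emph{linear scheme} for length $L$, with $c$ registers and $Q$ passes,
consists of one list of instructions per pass. The lists do not depend on the
model or the sequence. At the start of a pass, each register holds $f_0$ or
zero. An instruction does one of three things: it overwrites a register with a
fixed real linear combination of the registers; it multiplies a register by one
of $A_1,\dots,A_{L-1}$, which counts as a forward step; or it \emph{delivers}
the contents of a register. Each pass delivers one vector for each of the
positions $L-1,\dots,0$, in this order. For every model, every sequence and
every $k$, the $Q$ vectors delivered for position $k$ must sum to $f_k$.

Checkpointing schedules are linear schemes with $Q=1$. By
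Equation~\ref{eq:lagrange}, the algorithm of Theorem~1 is a linear scheme once
a scratch register is included.

\textbf{Theorem 3:} A linear scheme with $c$ registers, $Q$ passes and $S$
forward steps in total satisfies
\[
\Bigl(2+\frac{4S}{L-1}\Bigr)^{cQ}>\frac{L-1}{2}.
\]
In particular, $S\le L(\log L)^{O(1)}$ implies $cQ=\Omega(\log L/\log\log L)$.

\textbf{Proof:}

(1) Take a one-letter alphabet and a chain of states $\St=0,1,\dots,S+L$. The
last state moves to $\En$, and each of the others moves to its successor or to
$\En$ with probability $1/2$. Then $A_1,\dots,A_{L-1}$ all equal one matrix
$A$, and the vectors $f_0A^j$ for $0\le j\le S+L$ are linearly independent. We
may thus regard the register contents as real polynomials in a variable $z$. A
forward step multiplies by $z$, and the deliveries for position $k$ sum to
$z^k$. In particular, $S\ge1$.

(2) Let $r=2S/(L-1)$. Let $S_k$ be the number of forward steps between the
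deliveries for $k$ and for $0$, summed over all passes. Choose
$m\in\{0,\dots,L-1\}$ to minimise $S_m-rm$. Then
\begin{equation}
S_m-S_{m-t}\le rt\qquad\text{for }0\le t\le m. \label{eq:window}
\end{equation}
Moreover, $-rm\le S_m-rm\le S-r(L-1)=-r(L-1)/2$, so $m\ge(L-1)/2$.

Let $v\in\mathbb R[z]^{cQ}$ list the register contents of all passes at their
deliveries for position $m$. Later contents are combinations of the entries of
$v$ with polynomial coefficients. Only a forward step raises the degree of
these coefficients, and it does so by one. By Equation~\ref{eq:window}, for
each $0\le t\le m$ there is a vector $p_t\in\mathbb R[z]^{cQ}$, with entries of
degree at most $rt$, such that $p_t\cdot v=z^{m-t}$.

(3) Let $a=\lfloor2r\rfloor+2$ and suppose that $a^{cQ}\le m$. The $cQ+1$
non-zero vectors $y_j=p_{a^j}$, $0\le j\le cQ$, are linearly dependent over the
field $\mathbb R(z)$. Let $y_j$, with $j\ge1$, be the first that lies in the
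span of its predecessors. These predecessors are independent, so they have a
non-zero $j\times j$ minor $\Delta$, and
\[
\deg\Delta\le r(1+a+\dots+a^{j-1})\le2ra^{j-1}.
\]
Cramer's rule gives polynomials $\Delta_i$ with
$\Delta y_j=\sum_{i<j}\Delta_iy_i$. Taking the product with $v$, we obtain
\[
\Delta\,z^{m-a^j}=\sum_{i<j}\Delta_i\,z^{m-a^i}.
\]
The right hand side is divisible by $z^{m-a^{j-1}}$. Hence
$\deg\Delta\ge(a-1)a^{j-1}>2ra^{j-1}$, a contradiction. It follows that
$(2r+2)^{cQ}\ge a^{cQ}>m\ge(L-1)/2$. $\Box$

\medskip

In Theorem~1, the number of registers times the number of passes is
$O(\log L)$. This is within a factor $O(\log\log L)$ of the lower bound for
every $c$.

\subsubsection*{Baum-Welch training for pair-HMMs and $n$-HMMs}

Fix $n\ge2$; constants may now depend on $n$. An $n$-HMM reads $n$ sequences of
lengths $\mathbf L=(L_1,\dots,L_n)$, each at most $L$, where $L\ge4$. We use no
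end markers here. Each state $j$ other than $\St$ and $\En$ has a non-zero
vector $\delta_j\in\{0,1\}^n$ that indicates the sequences from which it reads.
For a lattice point $p$, let $E_j(p)$ be the probability that $j$ emits the
letters at positions $p$ of these sequences, or zero if one of those letters
does not exist. With $j$ ranging over the reading states,
\begin{align}
f(p,j)&=\sum_if(p-\delta_j,i)\,T_{i,j}E_j(p), \label{eq:nf}\\
b(p,i)&=[p=\mathbf L]\,T_{i,\En}
 +\sum_jT_{i,j}E_j(p+\delta_j)\,b(p+\delta_j,j), \label{eq:nb}
\end{align}
and $f(p,\St)=[p=0]$. A bracket equals $1$ if its condition holds and $0$
otherwise. Both tables are zero unless $0\le p\le\mathbf L$, and the
probability of the sequences is $P=\sum_if(\mathbf L,i)T_{i,\En}$. The point $p$
contributes
\begin{equation}
f(p-\delta_j,i)\,T_{i,j}E_j(p)\,b(p,j)/P \label{eq:ncount}
\end{equation}
to the count of $i\to j$ and to the corresponding emission count. The point
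$\mathbf L$ also contributes $f(\mathbf L,i)T_{i,\En}/P$ to the count of
$i\to\En$.

Here we can do better than by treating whole slices as vectors, and we need no
interpolation. We store the boundaries of blocks, as is done in \cite{driga,cr}
to trace back one optimal alignment. A traceback can skip the blocks that its
path avoids, whereas training has to visit all of them. Subdividing by a fixed
factor would therefore cost $\Theta(\log L)$ complete sweeps. We instead
subdivide more and more finely as the blocks shrink.

Let $2^m$ be the smallest power of two above $L$, and define
\[
a_0=0,\qquad a_{r+1}=\min\{m,\lfloor3a_r/2\rfloor+1\},\qquad w_r=2^{m-a_r},
\]
stopping when $a_r=m$. The \emph{blocks of level $r$} are the aligned cubes of
side $w_r$ that partition $\{0,\dots,2^m-1\}^n$. The \emph{frame} of a block is
the set of lattice points at distance exactly $1$ from it in the maximum norm.

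\textbf{Theorem 4:} For fixed $n\ge2$, the algorithm below finds all expected
counts of an $n$-HMM exactly, using $O(L^{n-1}M)$ memory and
$O(L^nM\Tmax\log\log L)$ time. It never subtracts probabilities.

Initialisation: compute $P$ by one forward sweep. Then process the block of
level $0$, on whose frame $f$ and $b$ are zero.

Recursion: to process a block of level $r$ with $w_r>1$, given $f$ and $b$ on
its frame, evaluate Equation~\ref{eq:nf} inside it in lexicographic order and
Equation~\ref{eq:nb} in the opposite order. Keep only two consecutive slices at
a time, but record $f$ and $b$ on the frames of all its sub-blocks of level
$r+1$. Process these sub-blocks one after another, and then discard the
records.

Termination: if the block is a single point $p$, compute $f(p,\cdot)$ and
$b(p,\cdot)$ from the frame and add the contributions of $p$ to the counters.

\textbf{Proof:}

(1) If $p$ lies in a block, then $p\pm\delta_j$ lies in the block or in its
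frame. The point $p-\delta_j$ precedes $p$ lexicographically, the point
$p+\delta_j$ follows it, and their first coordinates differ from that of $p$ by
at most one. The two sweeps therefore produce the true values of $f$ and $b$.
The frame of a sub-block lies in the union of the block and its frame, so its
values are all available for recording. By induction on the level, every block
receives correct values. Each point is reached exactly once at the last level,
and all factors of Equation~\ref{eq:ncount} are then known.

(2) A cube of side $w$ has $(w+2)^n-w^n=O(w^{n-1})$ frame points. The records
and slices for one block of level $r$ thus take $O(Mw_r^n/w_{r+1})$ memory.
Since $n\ge2$ and $a_r\ge r$,
\[
\frac{w_r^n}{w_{r+1}}=2^{m(n-1)}\,2^{a_{r+1}-na_r}
\le2^{m(n-1)}\,2^{1-a_r/2}\le2^{m(n-1)}\,2^{1-r/2}.
\]
Only one block per level is active at any time. Summing this geometric series
and using $2^m\le2L$ gives $O(L^{n-1}M)$ memory.

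(3) The blocks of one level partition the cube, and a point lies in at most
$3^n$ frames of any one level. All sweeps and records of one level therefore
take $O(L^nM\Tmax)$ time. As $a_1=1$ and $a_{r+1}\ge\min\{m,3a_r/2\}$, there
are $O(\log m)=O(\log\log L)$ levels. $\Box$

\section*{Discussion and Conclusions}

We have shown that all expected counts of an HMM can be found in the memory of
a single forward sweep, up to a constant factor, and in nearly the same time.
The table compares the methods that need no invertibility. Memory is given in
units of $L^{n-1}M$ and time in units of $L^nM\Tmax$, up to constant factors,
with $n=1$ for ordinary HMMs.

\begin{center}
\begin{tabular}{lll}
\hline
Algorithm & Memory & Time\\
\hline
Forward-backward \cite{baum,durbin} & $L$ & $1$\\
Logarithmic checkpointing \cite{ghs,bmr,griewank} & $\log L$ & $\log L$\\
Optimal checkpointing, $c$ fixed \cite{revolve} & $1$ & $L^{1/c}$\\
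Mikl\'os and Meyer \cite{mm} & $1$ & $T+E$\\
\hline
Theorems 1 and 2 ($n=1$) & $1$ & $\log^2L$\\
Theorems 1 and 2 ($n=1$, $2\le c\le h+1$) & $c$ & $\log^2(L)/c$\\
Theorem 4 ($n\ge2$) & $1$ & $\log\log L$\\
\hline
\end{tabular}
\end{center}

For ordinary HMMs in $O(M)$ memory, the new algorithm is asymptotically faster
than every checkpointing schedule, by the case $Q=1$ of Theorem~3. It is faster
than the algorithm of \cite{mm} once $T+E$ exceeds a constant multiple of
$\log^2L$. For a fully connected model over a fixed alphabet, the time drops
from $O(LM^4)$ to $O(LM^2\log^2L)$. For pair-HMMs, Theorem~4 improves on
logarithmic checkpointing in memory and in time at once.

For the gene length $L=2.7\cdot10^4$ considered in \cite{mm}, we have $h=14$.
With two registers, Theorem~1 makes $8$ passes, whose forward steps amount to at
most $136$ sweeps by Equation~\ref{eq:steps}, whatever the number of
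parameters. Rescaling roughly triples the number of steps. These are operation
counts, and we report no experiments. The constants in the proof of Theorem~2
are generous, and the proof does not certify ordinary double precision.

The algorithm of \cite{mm} remains preferable for models with very few
parameters, and forward recursions are also the natural choice when the
sequence cannot be read repeatedly. Furthermore, Theorem~2 bounds absolute
errors. This controls the normalised update for every state whose total count,
including any pseudo-counts, is large compared with $\varepsilon$. It does not
give small relative errors for exponentially small counts.

The proof of Theorem~1 uses only the linearity of the forward recursion. It
therefore also yields the derivatives of $f_0A_1\cdots A_Lb_L$ with respect to
the entries of arbitrary real matrices $A_k$, as needed for linear-chain
conditional random fields and weighted automata. We do not know whether the
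factor $\log^2L$ can be lowered to $\log L$ in $O(M)$ memory, since Theorem~3
bounds the number of passes but does not force each of them to be expensive.

\end{document}
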